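# Uniqueness and stability by scalarization in generic nonconvex multiobjective generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Problems with multiobjective generalized Nash equilibrium constraints are commonly reformulated by letting the leader scalarize the followers' objectives. The scalarized game may still have many equilibria, and the one the leader wants may repel best-response iterations. We show that the choice of scalarization can remove both defects. Suppose that there are at least two followers, that their feasible sets are nonempty, compact and satisfy the linear independence constraint qualification, and that one follower has at least two objectives and feasible sets without vertices. Then, for generic smooth objectives and constraints, every point of an open dense subset of the leader's feasible set is the only pure equilibrium for some strictly increasing $C^1$ scalarization. Moreover, the Gauss–Seidel method converges to it locally at a prescribed linear rate. No convexity or weak interaction is assumed. Hence the optimistic value equals the pessimistic value of a leader who also chooses the scalarization. The main tool is a memoryless, time-invariant, discontinuous output feedback that stabilizes generic discrete-time linear systems with one input and one output.

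**Keywords:** generalized Nash equilibrium problem, multiobjective optimization, scalarization, equilibrium selection, static output feedback.

**AMS Subject classification:** 90C26, 90C29, 90C31, 91A10, 93D15.

## 1. Introduction

In a hierarchical problem with several followers, a leader fixes a decision $x$ and the followers then play a game. When they have several objectives, the natural outcomes are the weakly efficient equilibria, a notion going back to Shapley [16]. Denoting their set by $\mathcal H_{\rm weff}(x)$, one obtains the problem

$$\min_{x,y}\ F(x,y):\quad x\in X,\ y\in\mathcal H_{\rm weff}(x).\tag{P}$$

Guo [12] studied (P) for convex followers. El-Yahyaoui and Lafhim [8] treated nonconvex followers by the weighted-constraint method of [6]. In both works the scalarization parameters become variables of the leader.

For a single follower this step has a concrete meaning. Each efficient outcome is the only optimal outcome of some Chebyshev function, so a leader who sets the scoring rule obtains the outcome she wants. For games, the corresponding results say only that each equilibrium is *one of* the solutions of some scalarized problem [5, 8, 12, 16]. The leader must still be allowed to choose among these solutions. Otherwise she faces a pessimistic problem, which for several followers is of trilevel type [4]. Her preferred equilibrium may also repel the Gauss–Seidel best-response method [9].

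This paper asks whether the scalarization alone can select an equilibrium and make it attracting. Under assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ below, we prove two statements for generic data (Theorem 3).

- Given a smooth scalarization, such as a weighted sum, an arbitrarily $C^1$-small change in the scalarization of *one* follower keeps any chosen equilibria, makes them locally attracting, and removes all others.
- Outside a nowhere dense subset, every feasible point of (P) is the unique and locally attracting equilibrium of some scalarized game.

Two objectives for one follower suffice, however many players and variables there are. The difficulty is that this follower's scalarization sees only two numbers, while the iteration may have many unstable directions. Locally, it acts as a controller with one measurement, one input and no memory. Periodically varying gains can stabilize such systems, as shown by Aeyels and Willems [1] and by Artstein and Weiss [2], but a scalarization does not know the time. We construct a fixed feedback that stores a clock in the size of the output, and we prove that false readings of this clock cannot persist (Theorem 1). Passing information through the plant is a known idea, see for instance [15], but we are not aware of an earlier form of this theorem.

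Other selection results change more of the game. Govindan, Laraki and Pahl [11] show that a regular equilibrium of a finite game can be made the only mixed equilibrium by adding inferior strategies exactly when its index is $+1$. In [7] an equilibrium is induced by regularization, and in [3] the scalarization varies over time. Here the strategies and objectives are unchanged, and the scalarization is fixed. As in the basic form of Nash implementation [13], uniqueness refers to pure equilibria, which are the solution concept in (P). That nonlinear utilities can destroy equilibria was observed in [14].

Section 2 fixes the setting. Section 3 proves the stabilization theorem. Section 4 realizes feedbacks by scalarizations, proves the main theorem, and gives an example in which quasiconvex scalarizations fail.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ be nonempty and compact. For $v=1,\dots,N$, let $B^v$ be a closed ball in $\mathbb R^{m_v}$, and put $m=m_1+\dots+m_N$. Follower $v$ minimizes $f^v(x,\cdot,y^{-v})$, which takes values in $\mathbb R^{s_v}$, over

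$$Y^v(x,y^{-v})=\{y^v\in B^v:\ g^v(x,y)\le0\}.$$

The *data* $(f,g)$ are $C^\infty$ maps on $\mathbb R^n\times\mathbb R^m$, with the topology of locally uniform convergence of all derivatives. We make two assumptions.

$(\mathcal A_1)$: For all $v$, all $x\in X$ and all $y^{-v}\in\prod_{v'\ne v}B^{v'}$, the set $Y^v(x,y^{-v})$ is nonempty and lies in the interior of $B^v$. At each of its points, the gradients $\nabla_{y^v}g^v_j$ of the active constraints are linearly independent.

$(\mathcal A_2)$: We have $N\ge2$ and $s_1\ge2$. At each such point of follower 1, fewer than $m_1$ constraints are active.

The data satisfying these assumptions form an open subset $\mathcal D$ of a Fréchet space, hence a Baire space. By $(\mathcal A_1)$, the maps $Y^v$ are continuous.

**Definition 1.** A profile $y$ belongs to $\mathcal H_{\rm weff}(x)$ if, for every $v$, we have $y^v\in Y^v(x,y^{-v})$ and no point of this set is strictly better for $v$ in all objectives. The feasible set of (P) is denoted by $\Omega$.

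**Definition 2.** A *scalarization* is a family $U$ of $C^1$ functions $U^v:\mathbb R^{s_v}\to\mathbb R$ whose partial derivatives take values in a compact subset of $(0,\infty)$. We write $E(x,U)$ for the set of equilibria of the game in which follower $v$ minimizes $U^v\circ f^v$ globally over $Y^v$.

Clearly $E(x,U)\subset\mathcal H_{\rm weff}(x)$. In a *Gauss–Seidel sequence* $(y_t)$, the point $y_{t+1}$ is obtained from $y_t$ by letting followers $1,\dots,N$ switch in turn to arbitrary global best responses.

**Definition 3.** Let $\rho\in(0,1)$. An equilibrium $\bar y$ is *$\rho$-stable* if there is $C$ such that every Gauss–Seidel sequence starting near $\bar y$ satisfies $|y_t-\bar y|\le C\rho^t|y_0-\bar y|$. A point $(x,\bar y)$ is *$\rho$-implementable* if, for some scalarization $U$, we have $E(x,U)=\{\bar y\}$ and $\bar y$ is $\rho$-stable.

We call a point a *nondegenerate minimizer* of a smooth program if:

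- it is the only global minimizer;
- the active gradients are linearly independent;
- the active inequalities have positive multipliers;
- the Hessian of the Lagrangian is positive definite on the common kernel of the active gradients.

The next lemma is the classical sensitivity theorem [10, Chapter 3], combined with compactness of the feasible sets.

**Lemma 1.** *Consider a smooth parametric program on a compact ball, with feasible sets in its interior. A nondegenerate minimizer persists under small changes of the parameter and of the functions. It keeps its active set and is the only nearby KKT point. It is a smooth function of the parameter, and this function depends continuously on the data in $C^1$. The derivative of the optimal value is the parameter derivative of the Lagrangian.*

Throughout, $C$ denotes positive constants that may change from line to line.

## 3. Stabilization by a feedback without memory

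Consider the following system, with state $z_t\in\mathbb R^m$, scalar input $u_t$ and scalar output $h_t$:

$$z_{t+1}=Az_t+bu_t,\qquad h_t=cz_t.\tag{3.1}$$

**Definition 4.** A *feedback* is a closed set $K\subset\mathbb R^2$ such that:

- for each $h$ there is $u$ with $(h,u)\in K$;
- $|u|\le C|h|$ on $K$;
- $\vartheta K=K$ for some $\vartheta\in(0,1)$.

A *$K$-trajectory* is a solution of (3.1) with $(h_t,u_t)\in K$ for all $t$. The triple $(A,b,c)$ is *$\rho$-stabilizable* if there are $K$ and $L$ such that $|z_L|<\rho^L|z_0|$ for all $K$-trajectories with $z_0\neq0$.

**Lemma 2.** *For such $K$ and $L$, there is $\delta>0$ such that $|z_L|<\rho^L|z_0|$ whenever $z_0\ne0$ and, for $0\le t<L$,*

$$\operatorname{dist}((cz_t,u_t),K)\le\delta|z_t|,\qquad|z_{t+1}-Az_t-bu_t|\le\delta|z_t|.\tag{3.2}$$

*In particular, the $\rho$-stabilizable triples form an open set.*

*Proof.* For $\delta\le1$, (3.2) gives $|u_t|+|z_{t+1}|\le C|z_t|$. Suppose there are counterexamples with $\delta\to0$. Rescale them by powers of $\vartheta$ so that $\vartheta\le|z_0|\le1$. A subsequence converges to a $K$-trajectory with $|z_L|\ge\rho^L|z_0|>0$, a contradiction. Finally, the $K$-trajectories of nearby triples satisfy (3.2). □

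Write $G(\lambda)=c(\lambda I-A)^{-1}b=\beta(\lambda)/\alpha(\lambda)$, where $\alpha$ and $\beta$ are coprime and $\alpha$ is monic of degree $d$. Denote their coefficients by $\alpha_i,\beta_i$, so that $\alpha_d=1$ and $\beta_d=0$. Put $\omega_{ji}=\alpha_j\beta_i-\beta_j\alpha_i$. We use three conditions.

$(\mathcal C_1)$: The matrices $[\lambda I-A,\ b]$ and $[\lambda I-A^\top,\ c^\top]$ have rank $m$ for all complex $\lambda\ne0$.

$(\mathcal C_2)$: $cb\ne0$ and $\beta_0\ne0$.

$(\mathcal C_3)$: If $P\subset\{0,\dots,d\}^2$ and $\sum_{(j,i)\in P}\omega_{ji}=0$, then $\sum_{(j,i)\in P,\ i+j=k}\omega_{ji}=0$ for every $k$.

**Remark 1.** Replacing $A$ by $\kappa A$, with $\kappa\ne0$, preserves $(\mathcal C_1)$ and $(\mathcal C_2)$ and multiplies $\omega_{ji}$ by $\kappa^{2d-1-i-j}$. Hence $(\mathcal C_3)$ holds for all but finitely many $\kappa$. In particular, the three conditions hold on a dense set of triples.

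**Theorem 1.** *Under $(\mathcal C_1)$–$(\mathcal C_3)$, the triple $(A,b,c)$ is $\rho$-stabilizable for every $\rho\in(0,1)$.*

*Proof.* Fix $\theta\in(0,\rho)$ transcendental over the field generated by the $\alpha_i$ and $\beta_i$. We construct $K$ such that $|z_t|\le C\theta^t|z_0|$ along all $K$-trajectories.

*Step 1: normal form.* By $(\mathcal C_1)$, the uncontrollable and unobservable blocks of the Kalman decomposition [17] are nilpotent. The uncontrollable component vanishes after $m$ steps. From then on, the minimal part follows a $K$-trajectory of its own, and the unobservable component inherits its rate of decay.

We may therefore assume that the system is minimal and in controller form:

$$z_t=(\xi_t,\dots,\xi_{t+d-1}),\qquad h_t=\sum_{i=0}^d\beta_i\xi_{t+i},\qquad u_t=\sum_{i=0}^d\alpha_i\xi_{t+i}.$$

Here $\beta_{d-1}=cb\ne0$. By observability, $d$ consecutive pairs $(h_t,u_t)$ determine the state at the first of these times. Moreover,

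$$\sum_{j=0}^d(\alpha_jh_{s+j}-\beta_ju_{s+j})=0\qquad(s\ge0).\tag{3.3}$$

*Step 2: periodic gains.* This step is a case of the nullification result of [2], and we include a proof. Given a nonzero state, apply zero inputs until the output is nonzero, and call this time $0$. Leave $\xi_d,\dots,\xi_{2d-1}$ free, and put $\xi_l=0$ for $l\ge2d$.

Since $\beta_0\beta_{d-1}\ne0$, each of $h_1,\dots,h_{2d-1}$ is a nonconstant affine function of the free variables. Choose these variables so that none of the outputs vanishes. The gains $u_t/h_t$ then drive the state to zero.

Applying this successively to the images of the basis vectors gives gains $k_1,\dots,k_T$ such that $M_T\cdots M_1=0$, where $M_l=A+k_lbc$. Append gains so that $T\ge2d$, and extend them periodically to all $l\in\mathbb Z$. Any $2T$ consecutive factors $M_l$ now have product zero. Fix $\Lambda$ with

$$\|M_{l+s-1}\cdots M_l\|\le\Lambda\theta^s\qquad(l\in\mathbb Z,\ 0\le s\le2T).$$

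*Step 3: the feedback.* For $l\in\mathbb Z$, let $W_l=(\theta^{l-d},\dots,\theta^l)$. For $jT\le l<jT+d$, let $W'_l$ be obtained from $W_l$ by replacing the powers with exponent less than $jT$ by zero. We call these vectors *words of index $l$*, and we number their entries from $0$ to $d$. The words $W'_{jT}=(0,\dots,0,\theta^{jT})$ are the *reset words*.

A word $W=(\xi_0,\dots,\xi_d)$ determines a state $z(W)$, an output $h(W)$ and an input $u(W)$ by the formulas of Step 1. The successor of $W_l$ is $W_{l+1}$. The successor of $W'_l$ is $W'_{l+1}$ if that word is defined, and $W_{l+1}$ otherwise. In all cases the successor $W^+$ satisfies $z(W^+)=Az(W)+bu(W)$.

The output of a non-reset word of index $l$ is a Laurent polynomial in $\theta$ with highest term $\beta_{d-1}\theta^{l-1}$. The term $\beta_0\theta^{l-d}$ occurs in $h(W_l)$ but not in $h(W'_l)$. Hence these outputs are nonzero and pairwise distinct. There are finitely many of them up to multiplication by powers of $\theta^T$. So there is $\gamma>0$ such that the intervals

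$$I_W=[h(W)-\gamma\theta^l,\ h(W)+\gamma\theta^l]$$

are pairwise disjoint and $|h|\ge\gamma\theta^l$ on $I_W$.

For $0<\varepsilon<\gamma$, the *window* of a non-reset word $W$ is the open interval $|h-h(W)|<\varepsilon\theta^l$. Let $K_\varepsilon$ consist of the origin and the following points:

- for each non-reset word $W$ of index $l$, the *segment* $\{(h(W)+r,\ u(W)+k_lr):|r|\le\varepsilon\theta^l\}$;
- the *resets* $(h,\theta^{jT})$, where $h$ lies in no window and $\varepsilon^2\theta^{(j+1)T}\le|h|\le\varepsilon^2\theta^{jT}$.

This is a feedback, with $\vartheta=\theta^T$. Until Step 6, all constants are independent of $\varepsilon$.

*Step 4: capture.* Call a trajectory *captured* at time $t$ if $z_t=z(W_l)$ for some $l$. In that case $z_{t+s}=\theta^sz_t$ for all $s\ge0$.

Suppose that $z_t=z(W)+\zeta$, where $W$ is a non-reset word of index $l$. If the segment of $W$ is used, then $z_{t+1}=z(W^+)+M_l\zeta$. Thus, if

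$$\Lambda\|c\||\zeta|<\varepsilon\theta^l,\tag{3.4}$$

the outputs stay in the successive windows, and capture occurs within $2T$ steps.

Call $z_t$ *close* if the weaker inequality $\Lambda\|c\||\zeta|\le\gamma\theta^l$ holds for some such $W$. This notion does not depend on $\varepsilon$. We claim that, for small $\varepsilon$, a close state is captured within $4T+1$ steps.

Indeed, as long as segments are used, the outputs lie in the intervals $I_W$ of the successive words. So either the segments of these words are used for $2T$ steps, which gives capture, or a reset occurs at a state $z$ with $|z|\le C|h|$. In the second case the next state is

$$z((W'_{jT})^+)+Az,\qquad\text{with } |Az|\le C\varepsilon^2\theta^{jT}.$$

For small $\varepsilon$, this state satisfies (3.4), and the claim follows.

We also have

$$z_{t+1}\text{ is not close}\ \Longrightarrow\ |u_t|\le C|z_t|.\tag{3.5}$$

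On segments, $|u|\le C|h|$. For a reset, the hypothesis gives $\Lambda\|c\||Az_t|>\gamma\theta^{jT+1}=\gamma\theta u_t$.

*Step 5: false readings do not persist.* We claim that there are arbitrarily small $\varepsilon$, and an integer $L_0$ for each of them, with the following property. Every $K_\varepsilon$-trajectory has a time $1\le t\le L_0$ at which $z_t$ is close or $|z_t|\le\theta^t|z_0|$.

Otherwise, take counterexamples with $\varepsilon\to0$ and $L_0\to\infty$, scaled so that $\theta^T\le|z_0|\le1$. By (3.5), a diagonal subsequence converges to a solution of (3.1). This solution never vanishes, and $z_t\ne z(W_l)$ for all $t\ge1$ and all $l$.

Each nonzero point of $K_\varepsilon$ is within $C\varepsilon\theta^l$ of the pair $(h(W),u(W))$ of a word of index $l$, and this pair has norm comparable to $\theta^l$. In the limit, therefore,

$$(h_t,u_t)=(h(W(t)),u(W(t))),$$

where $W(t)$ is a word or the zero vector. By observability, $W(t)\ne0$ for some $t\ge d$. Let $l$ be its index. We show that $W(t+1)$ is a word of index $l+1$.

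Equation (3.3) reads $\sum_{j,i}\omega_{ji}W(s+j)_i=0$. By transcendence of $\theta$, the sum of the $\omega_{ji}$ over the pairs with $W(s+j)_i=\theta^l$ vanishes. Put $p=t+d$ and

$$I=\{i\in\{0,\dots,d\}:\ W(p-i)_i=\theta^l\}.$$

Then $d\in I$. For $0\le k\le2d$, take $s=p-k\ge0$. Condition $(\mathcal C_3)$ gives

$$\sum_{i\in I,\ 0\le k-i\le d}\omega_{k-i,i}=0.$$

These identities say that $\alpha\beta_I=\beta\alpha_I$, where $\alpha_I=\sum_{i\in I}\alpha_i\lambda^i$ and $\beta_I=\sum_{i\in I}\beta_i\lambda^i$. By coprimality, $\alpha$ divides $\alpha_I$. Both are monic of degree $d$, so $\alpha_I=\alpha$ and $\beta_I=\beta$. Since $\beta_{d-1}\ne0$, we get $d-1\in I$. Thus $W(t+1)_{d-1}=\theta^l$, as required.

By induction, the index increases by one at every later step. Since $T\ge2d$, we eventually meet $d$ consecutive indices for which there is no word $W'_l$. Observability then gives $z_t=z(W_l)$ for some $t\ge1$ and some $l$. This contradiction proves the claim.

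*Step 6: conclusion.* Fix $\varepsilon$ as in Steps 4 and 5. The state grows by at most a fixed factor per step. Applying Step 5 repeatedly, we see that it decays at rate $\theta$, up to a fixed constant, until it becomes close. It is then captured in a bounded number of steps, after which it decays at rate $\theta$. Hence $|z_t|\le C\theta^t|z_0|$. □

**Remark 2.** The condition $\beta_0\ne0$ cannot be dropped. For the system $h_{t+1}=u_t-h_{t-1}$, every Borel rule $u_t=k(h_t)$ defines an area-preserving bijection of the plane. No iterate of it maps a disc into a smaller disc.

## 4. Unique and stable equilibria through scalarization

### 4.1. Selecting and stabilizing equilibria

Fix $x\in X$ and a smooth scalarization $U$, and omit $x$ from the notation. Put

$$\varphi^v=U^v\circ f^v,\qquad\tau=f^1_1-f^1_2.$$

We call $(\varphi,\tau,g)$ the *reduced data*. We shall replace $U^1$ by

$$a\mapsto U^1(a)+\psi(U^1(a),\,a_1-a_2),\tag{4.1}$$

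where $\psi\in C^1(\mathbb R^2)$ has compact support. This gives a scalarization if $\|\psi\|_{C^1}$ is small. Follower 1 then minimizes $\varphi^1+\psi(\varphi^1,\tau)$. Let $E_\psi$ be the resulting equilibrium set.

For $\bar y\in E_0$, consider the following hypotheses.

$(\mathcal R_1)$: Each $\bar y^v$ is a nondegenerate minimizer of $\varphi^v(\cdot,\bar y^{-v})$ on $Y^v(\bar y^{-v})$.

$(\mathcal R_2)$: $\nabla_{y^1}\tau(\bar y)$ is not in the span of the active gradients of follower 1.

Under these hypotheses, Lemma 1 applies near $(y,u)=(\bar y,0)$ to the problem

$$\min_{\eta}\ \varphi^1(\eta,y^{-1}):\quad\eta\in Y^1(y^{-1}),\quad\tau(\eta,y^{-1})=\tau(\bar y)+u.\tag{4.2}$$

Denote its solution by $\eta(y,u)$ and its value by $\varphi^1(\bar y)+H(y,u)$. The equality constraint has multiplier zero at $(\bar y,0)$, so $\partial_uH(\bar y,0)=0$.

Put $c=D_yH(\bar y,0)$, a row vector that vanishes on the first block. Put $e=\partial_u\eta(\bar y,0)$, viewed as a vector of $\mathbb R^m$ supported in the first block. The equality constraint shows that $e\ne0$.

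Let $J$ be the matrix whose first block row is $D_y\eta(\bar y,0)$ and whose other block rows are the derivatives of the best responses of followers $2,\dots,N$. Its diagonal blocks vanish. Let $J_-$ and $J_+$ be its lower and upper block triangular parts.

Let $\mathcal G(y,u)$ be the result of a Gauss–Seidel sweep in which follower 1 plays $\eta(y,u)$. The partial derivatives of $\mathcal G$ at $(\bar y,0)$ are

$$A=(I-J_-)^{-1}J_+,\qquad b=(I-J_-)^{-1}e.\tag{4.3}$$

The last hypothesis says that the reactions of the other followers affect the cost of follower 1 to first order.

$(\mathcal R_3)$: $I-A$ is invertible and $c(I-A)^{-1}b\ne0$.

**Theorem 2.** *Suppose that $E_0$ is finite, that its points satisfy $(\mathcal R_1)$–$(\mathcal R_3)$, and that $\varphi^1$ is injective on $E_0$. Let $S\subset E_0$ be any set at whose points $(A,b,c)$ is $\rho$-stabilizable. Then there is $\psi$, with Lipschitz gradient and arbitrarily small $C^1$ norm, such that $E_\psi=S$ and every point of $S$ is $\rho$-stable.*

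*Proof.* When working near a point $\bar y\in E_0$, we translate coordinates so that $\bar y=0$ and $(\varphi^1,\tau)(\bar y)=(0,0)$.

*Step 1: localization.* Quadratic growth at $\bar y^1$ gives $H(0,u)\ge2qu^2$ for small $u$, with some $q>0$. Also, $H(y,u)-H(0,u)-cy=O(|y|^2+|y||u|)$. Hence, near the origin,

$$H(y,u)\ge cy+qu^2-C|y|^2.\tag{4.4}$$

By $(\mathcal R_3)$, the equation $y=\mathcal G(y,u)$ has a locally unique smooth solution $\hat y(u)$. The function $\hat h(u)=H(\hat y(u),u)$ satisfies $\hat h'(0)=c(I-A)^{-1}b\ne0$. So, near the origin,

$$\partial_uH(y,u)\ne\hat h'(u).\tag{4.5}$$

Choose small pairwise disjoint open discs $D_{\bar y}$ around the points $(\varphi^1,\tau)(\bar y)$. Then choose small open neighborhoods $V_{\bar y}$ of the points $\bar y$ that $(\varphi^1,\tau)$ maps into these discs. By compactness and continuity of the $Y^v$, the following holds whenever $\|\psi\|_{C^1}$ is small enough: $E_\psi\subset\bigcup V_{\bar y}$, and all best responses of follower 1 to points of $V_{\bar y}$ have $(\varphi^1,\tau)\in D_{\bar y}$. We use only such $\psi$.

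The function $h+\psi(h,u)$ is strictly increasing in $h$. So each of these best responses solves (4.2) for its own value $u$ of $\tau$, and therefore equals $\eta(y,u)$. In particular,

$$y\in E_\psi\cap V_{\bar y}\ \Longrightarrow\ y=\hat y(\tau(y))\ \text{ and }\ \varphi^1(y)=\hat h(\tau(y)).\tag{4.6}$$

The functions $\hat y$ and $\hat h$ do not depend on $\psi$.

*Step 2: stabilization.* Let $\bar y\in S$, and take $K,\vartheta,L,\delta$ from Definition 4 and Lemma 2. The image of $K\setminus\{0\}$ in the torus $(\mathbb R^2\setminus\{0\})/\vartheta^{\mathbb Z}$ is closed, so it is the zero set of a smooth nonnegative function. Lift this function to $\mathbb R^2\setminus\{0\}$, multiply it by $|p|^2$, and extend it by zero at the origin. We obtain $\Phi\ge0$ with Lipschitz gradient and zero set $K$, such that $\Phi(\vartheta p)=\vartheta^2\Phi(p)$.

Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to one near $0$. On $D_{\bar y}$, put

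$$\psi_1(p)=\Gamma\,\chi(p/r)\,\Phi(p).$$

Its $C^1$ norm is $O(\Gamma r)$. We first choose $\Gamma$ large and then $r$ small. We do this for each point of $S$, and set $\psi_1=0$ elsewhere. Since $\psi_1\ge0$ and $\psi_1(0)=0$, the point $\bar y^1$ remains the only best response to $\bar y$.

Let $|y|\le1/\Gamma$ be small, and choose $u'$ with $(cy,u')\in K$. Then $|u'|\le C|y|$ and $H(y,u')=cy+O(|y|^2)$. Hence $\Phi(H(y,u'),u')=O(|y|^3)$, and the response $\eta(y,u')$ costs at most $cy+C|y|^2$. By (4.4), every best response $\eta(y,u)$ therefore satisfies

$$qu^2+\psi_1(H(y,u),u)\le C|y|^2,$$

with $C$ independent of $\Gamma$ and $r$.

Thus $p=(H(y,u),u)$ satisfies $|p|\le C|y|$. For sufficiently small $y$, the cutoff equals one at $p$, so $\Phi(p)\le C|y|^2/\Gamma$. By scaling and compactness, this implies $\operatorname{dist}(p,K)\le\delta|y|/2$ if $\Gamma$ is large.

Moreover, $H(y,u)=cy+O(|y|^2)$ and $\mathcal G(y,u)=Ay+bu+O(|y|^2)$. So all Gauss–Seidel steps near $\bar y$ satisfy (3.2). The growth in one step is bounded, and by Lemma 2 every $L$ steps contract by the factor $\rho^L$. Hence $\bar y$ is $\rho$-stable.

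*Step 3: removal of the other equilibria.* An equilibrium gives a constant Gauss–Seidel sequence, so the points of $S$ are isolated in $E_{\psi_1}$. Thus $E'=E_{\psi_1}\setminus S$ is compact. For $\bar y\in S$, (4.6) shows that the image of $E'\cap V_{\bar y}$ under $(\varphi^1,\tau)$ misses the center of $D_{\bar y}$.

For each $\bar y\in E_0$, choose a smooth $\chi_{\bar y}\ge0$, with compact support in $D_{\bar y}$, that is positive on the image of $E'\cap V_{\bar y}$. If $\bar y\in S$, let it vanish near the center. For $\sigma>0$ and $\nu\ge0$, define

$$\psi_2(h,u)=-\sigma\,\chi_{\bar y}(h,u)\Big(\sqrt{(h-\hat h(u))^2+\nu^2}-\nu\Big)$$

on $D_{\bar y}$, and $\psi_2=0$ elsewhere. For $\nu>0$ this function is smooth, with $C^1$ norm $O(\sigma)$ uniformly in $\nu$. Put $\psi=\psi_1+\psi_2$.

By (4.6), $\psi_2$ vanishes at the outcome of every point of $E_\psi$. Since $\psi_2\le0$, it follows that $E_\psi\subset E_{\psi_1}$.

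Fix $\sigma$ so small that, for all $\nu$, best responses to points near $S$ have outcomes outside the supports of the $\chi_{\bar y}$. They are then also best responses for $\psi_1$. So the points of $S$ remain $\rho$-stable equilibria.

Finally, let $y\in E'$ and $u=\tau(y)$, and consider the deviation $\eta(y,u+s)$. Its cost under $\psi_1$ is a $C^1$ function of $s$ that is minimal at $s=0$, so it changes by $o(|s|)$. For $\nu=0$, (4.5) and (4.6) show that $\psi_2$ lowers this cost by at least a positive multiple of $|s|$. Thus some deviation is strictly profitable when $\nu=0$.

This property is open in $(y,\nu)$. By compactness, one $\nu>0$ works for all of $E'$. Hence $E_\psi=S$. □

### 4.2. Generic data and the leader's problem

**Lemma 3.** *Fix $e\neq0$ supported in the first block. For every row $c$ that vanishes on the first block and lies outside a certain proper subspace of such rows, a dense set of matrices $J$ with zero diagonal blocks yields, through (4.3), a triple satisfying $(\mathcal C_1)$–$(\mathcal C_3)$ and $(\mathcal R_3)$.*

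*Proof.* After a change of basis in the first block, $e$ is the first unit vector. Put $P(\lambda)=\lambda(I-J_-)-J_+$, so that $G(\lambda)=cP(\lambda)^{-1}e$.

The first rank condition in $(\mathcal C_1)$ fails exactly when $pP(\lambda)=0$ and $pe=0$ for some $\lambda\ne0$ and some complex row $p\ne0$. The diagonal blocks of $P(\lambda)$ are $\lambda I$, so $p$ has at least two nonzero blocks. Then $pP(\lambda)=0$ imposes $m$ independent affine conditions on $J$, one on each column.

The pair $(\lambda,[p])$ varies in a set of complex dimension $m-1$. Hence the exceptional $J$ lie in a proper algebraic set. The second rank condition is treated in the same way, using $c\ne0$.

Next, $cb$ is a polynomial in $J$ whose linear part $cJ_-e$ is not identically zero.

To treat $\beta_0$, let $\Delta(J)$ be the lowest coefficient of $\det P(\lambda)$ that is not the zero polynomial in $J$. Expand the determinant over the permutations $\pi$ that send each index to itself or to another block. Distinct permutations give distinct monomials in $J$. The power of $\lambda$ is $m$ minus the number of indices sent to a later block.

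Suppose that $\pi$ fixes the whole first block. Then this number can be increased. If $\pi$ is the identity, use a transposition. Otherwise, take an index $i$ sent to an earlier block, and replace $i\mapsto\pi(i)$ by $i\mapsto1\mapsto\pi(i)$.

So the permutations contributing to $\Delta$ move an index of the first block. By symmetry, $\Delta$ depends on the first row of $J$, and it is affine in that row. Hence, for $c$ outside a proper subspace, $\Delta(J+ec)-\Delta(J)$ is a nonzero polynomial in $J$.

If $\Delta(J)\ne0$, the identity $\det(P-ec)=(1-G)\det P$ gives

$$\Delta(J+ec)=(1-G(0))\,\Delta(J).$$

Thus $G(0)\ne0$, and so $\beta_0\ne0$, outside a proper algebraic set of matrices $J$.

Finally, replacing $J_+$ by $\kappa J_+$ replaces $A$ by $\kappa A$. By Remark 1, and since $G\not\equiv0$, both $(\mathcal C_3)$ and $(\mathcal R_3)$ hold for all but finitely many $\kappa$. □

A *shear* at $\bar y$ replaces the argument $y^v$ by $y^v-Z^v(y^{-v}-\bar y^{-v})$ in all functions belonging to follower $v$, including $\tau$ when $v=1$. It adds the matrices $Z^v$ to the block rows of $J$, and likewise to the derivatives of the best responses. It leaves $e$, $c$ and the followers' problems at $\bar y$ unchanged.

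**Proposition 1.** *Fix $\rho\in(0,1)$. Among the reduced data satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$, there is an open dense set $\mathcal O$ on which Theorem 2 applies to every $S\subset E_0$.*

*Proof.* We show that every nonempty open set of reduced data contains a nonempty open set with this property.

For each choice of index sets $I^v$, consider the following map between spaces of equal dimension:

$$(y,\mu)\mapsto\Big(\nabla_{y^v}\varphi^v+\sum_{j\in I^v}\mu^v_j\nabla_{y^v}g^v_j,\ \ (g^v_j)_{j\in I^v}\Big)_{v=1}^N.$$

By Sard's theorem, its critical values form a null set. So do the images of the hyperplanes $\mu^v_j=0$.

Add a small linear function of $y^v$ to each $\varphi^v$ and a small constant to each $g_j^v$, chosen to avoid these null sets. Then all KKT points of the game are strictly complementary and nonsingular. By $(\mathcal A_1)$ they form, with their multipliers, a compact and hence finite set. For nearby data, the KKT points are exactly their continuations.

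We treat these points in turn. Each perturbation is taken small enough to preserve the open properties already obtained. If the current point $\bar y$ is not an equilibrium, this remains true for nearby data. If it is an equilibrium, we proceed as follows.

1. Add $\varepsilon|y^v-\bar y^v|^2$ to each $\varphi^v$. This gives $(\mathcal R_1)$.
2. Add a small linear function to $\tau$. By $(\mathcal A_2)$, this gives $(\mathcal R_2)$.
3. Add a small linear function of $y^{-1}$ to $\varphi^1$, which moves $c$ freely, and then apply a small shear. By Lemma 3 and Theorem 1, this gives $(\mathcal R_3)$ and $\rho$-stabilizability.

These properties are open by Lemmas 1 and 2. Finally, separate the values of $\varphi^1$ at the KKT points by adding a small function that is constant near each of them. □

We can now prove the main result.

**Theorem 3.** *Let $\rho\in(0,1)$, and let $\mathcal D$ be the space of data satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$.*

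*(1) Fix $x\in X$ and a smooth scalarization $U$. For an open dense set of data in $\mathcal D$, every subset of $E(x,U)$ becomes the entire equilibrium set, with all its points $\rho$-stable, after an arbitrarily $C^1$-small change of $U^1$ alone.*

*(2) For a residual set of data in $\mathcal D$, the $\rho$-implementable points contain an open dense subset of $\Omega$.*

*(3) For the data in (2) and every continuous $F$,*

$$\inf_{(x,y)\in\Omega}F(x,y)=\inf_{\substack{x\in X,\ U\\E(x,U)\ne\emptyset}}\ \max_{y\in E(x,U)}F(x,y).$$

*Proof.* (1) The map $a\mapsto(U^v(a),a_1-a_2,\dots,a_1-a_{s_v})$ is a diffeomorphism of $\mathbb R^{s_v}$. Thus arbitrary small changes of $\varphi^v$ and of the differences $f^v_1-f^v_k$ can be produced independently by small changes of $f^v$. Hence the map from data to reduced data is continuous and open. The preimage of $\mathcal O$ is open and dense, and Theorem 2 applies there.

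(2) Let $V\subset\mathbb R^n\times\mathbb R^m$ be open. Consider the data for which $V$ contains a nonempty relatively open subset of $\Omega$ consisting of $\rho$-implementable points, and let $\mathcal O_V$ be the interior of this set of data. We claim that all data with $\Omega\cap V\ne\emptyset$ lie in the closure of $\mathcal O_V$. Statement (2) then follows by removing the nowhere dense sets $\partial\mathcal O_V$, for $V$ in a countable base.

Let $\mathcal N$ be an open neighborhood of data with $\Omega\cap V\ne\emptyset$. Among all data in $\mathcal N$ and all their feasible points in $V$, choose data and a point $(\bar x,\bar y)$ with the fewest active constraints. Shrink $\mathcal N$ and $V$ around them so that the inactive constraints stay inactive. By minimality, all feasible points in $V$, for all data in $\mathcal N$, now have the same active set. All perturbations below stay in $\mathcal N$.

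*Making $\bar y$ a persistent equilibrium.* Add $\varepsilon|y^v-\bar y^v|^2$ to each objective of follower $v$, and put $\bar a^v=f^v(\bar x,\bar y)$. By weak efficiency, $\bar y^v$ is now the only feasible minimizer of $\max_k(f^v_k-\bar a^v_k)$. For $\nu>0$, define the smooth scalarization

$$U^v(a)=\nu\log\sum_k\exp\frac{a_k-\bar a^v_k}{\nu}+\nu\sum_ka_k.$$

As $\nu\to0$, its best responses to $(\bar x,\bar y^{-v})$ converge to $\bar y^v$. Fix a small $\nu$, and translate $f^v$ and $g^v$ in the variable $y^v$ so that $\bar y^v$ is a best response.

Next add to $\varphi^v$ a small positive multiple of

$$|y^v-\bar y^v|^2-\sum_{j\text{ active}}g^v_j.$$

This gives $(\mathcal R_1)$. After a small shear, $1$ is not an eigenvalue of the derivative of the joint best-response map. The equilibrium $\bar y$ then persists under small changes of the data.

Let $\mathcal T^v$ be the common kernel of the active gradients of follower $v$. Keeping $\varphi^v$ fixed, perturb the differences $f^v_1-f^v_k$, $k\ge2$, so that their differentials on $\mathcal T^v$ have maximal rank. By the proof of (1), there is now a nonempty open set $\mathcal N'\subset\mathcal N$ on which:

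- the reduced data at $(\bar x,U)$ lie in $\mathcal O$;
- there is $y^*\in E(\bar x,U)$ with $(\bar x,y^*)\in V$ that satisfies $(\mathcal R_1)$ and the rank condition.

*Reaching all nearby feasible points.* Fix data in $\mathcal N'$, and put $\bar w^v=\nabla U^v(f^v(\bar x,y^*))$. Let $(x,y)\in\Omega$ be near $(\bar x,y^*)$. Consider the following linear system for $w^v$:

$$\sum_kw^v_k\,D_{y^v}f^v_k(x,y)=0\ \text{ on }\mathcal T^v(x,y),\qquad\sum_kw^v_k=\sum_k\bar w^v_k.$$

It is solvable by weak efficiency and $(\mathcal A_1)$. Its matrix depends continuously on $(x,y)$, because the active set is fixed, and it has maximal rank. Hence it has a solution $w^v$ that tends to $\bar w^v$ as $(x,y)\to(\bar x,y^*)$.

Put

$$\tilde U^v(a)=U^v(a)+\langle w^v-\nabla U^v(f^v(x,y)),\,a\rangle.$$

For $(x,y)$ sufficiently near $(\bar x,y^*)$, this is a smooth scalarization, and the reduced data at $(x,\tilde U)$ lie in $\mathcal O$. Each $y^v$ is a KKT point, with multipliers near the positive multipliers of $y^{*v}$. By Lemma 1, $y\in E(x,\tilde U)$.

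Theorem 2 with $S=\{y\}$ shows that $(x,y)$ is $\rho$-implementable. Thus $\mathcal N'\subset\mathcal O_V$, which proves the claim.

(3) The inclusion $E(x,U)\subset\mathcal H_{\rm weff}(x)$ gives "$\le$". The reverse inequality follows from (2) and the continuity of $F$. □

**Remark 3.** Some assumption like $(\mathcal A_2)$ is needed. If all followers have one objective, scalarization changes nothing. An equilibrium at which every follower minimizes all objectives at once also survives every scalarization, and at vertices this can persist under perturbation.

**Remark 4.** Genericity in Theorem 3 concerns objectives and constraints together. The theorem therefore makes no assertion about special structures such as shared constraints. Theorem 2 applies to any given game that meets its hypotheses.

The following example shows that the usual scalarizations cannot replace (4.1), even for convex followers.

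**Example 1.** Let $N=2$, $m_1=m_2=2$, $s_1=2$ and $s_2=1$. Let $X$ be a single point and $F=|y^1|^2$. Take balls $B^1,B^2$ of radii $2$ and $4$ centered at the origin, with $g^1=|y^1|^2-1$ and $g^2=|y^2|^2-9$. Put

$$Q=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad e=\begin{pmatrix}0\\1\end{pmatrix},\qquad\ell=(5,1),$$

$$\varphi^1=\tfrac12|y^1-Qy^2|^2+\ell y^2,\qquad\tau=\langle e,y^1-Qy^2\rangle,$$

and let

$$f^1=(\varphi^1+\tau/2,\ \varphi^1-\tau/2),\qquad f^2=|y^2-y^1|^2.$$

Follower 2 copies follower 1. The weakly efficient responses of follower 1 are the projections onto the unit disc of the points $Qy^2+ue$ with $|u|\le\frac12$. The origin solves (P), with value $0$.

*Quasiconvex scalarizations do not give uniqueness.* Consider the convex set

$$\mathcal K=\{z\in\mathbb R^2_+:\ z_1+z_2\ge\tfrac34,\ |z|\le\tfrac32\}.$$

All weakly efficient responses to $y^2\in\mathcal K$ lie on the unit circle and in the interior of $\mathcal K$. Let $U^1$ be continuous and quasiconvex, with $U^1(a)<U^1(a')$ whenever $a<a'$ componentwise. This includes weighted sums and Chebyshev functions.

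The best response is then unique and continuous, and Brouwer's theorem gives an equilibrium with $F=1$. The same argument gives an equilibrium with $F$ near $1$ for all nearby data, while the optimistic value stays near $0$. The invariance of $\mathcal K$ also shows that no scalarization makes the origin globally attracting.

*Differentiable responses do not give stability.* Near the origin, a single-valued best response has the form $Qy^2+k(\ell y^2)e$. Suppose that $k(0)=0$ and that $k$ is $C^1$, with $k'(0)=\kappa$. The linearized sweep has characteristic polynomial

$$\lambda^2-(6+\kappa)\lambda+8-2\kappa.$$

The inequalities $|6+\kappa|\le2$ and $|8-2\kappa|\le1$ are incompatible. So some root lies outside the closed unit disc.

*Theorem 2 applies.* Take $U^1(a)=(a_1+a_2)/2$. There are five equilibria $y^1=y^2$, namely the origin and the four unit eigenvectors of $Q$. They satisfy $(\mathcal R_1)$ and $(\mathcal R_2)$, and $\varphi^1$ takes the distinct values $0$, $\frac92\pm3\sqrt2$ and $\frac12\pm2\sqrt2$ at them.

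At a unit eigenvector, let $z'$ be an orthogonal unit eigenvector, with eigenvalue $\lambda'$. The fixed points of the linearized sweep are the points $(sz',sz')$, with input $s(1-\lambda')\langle e,z'\rangle$ and output $s\,\ell z'$. Both coefficients of $s$ are nonzero, so $(\mathcal R_3)$ holds.

At the origin,

$$G(\lambda)=\frac{\lambda+2}{\lambda^2-6\lambda+8},\qquad G(1)=1,\qquad(\omega_{10},\omega_{20},\omega_{21})=(-20,2,1).$$

The nonzero eigenvalues of $A$ are $2$ and $4$. Both are simple and are poles of $G$. Thus $(\mathcal R_3)$ and $(\mathcal C_1)$–$(\mathcal C_3)$ hold.

Consequently, for every $\rho\in(0,1)$, some scalarization arbitrarily $C^1$-close to the arithmetic mean has the origin as its only equilibrium, and this equilibrium is $\rho$-stable.

## 5. Conclusions

Reformulations of (P) give the leader two powers: she chooses a scalarization, and she chooses an equilibrium of the scalarized game. For generic data satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$, the second power adds nothing to her optimal value. A suitable scalarization leaves a single pure equilibrium, as close to optimal as she wishes, and makes it locally attracting for the Gauss–Seidel method.

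The construction is qualitative. It gives no useful bound on the basin of attraction, and the equilibria it removes survive as approximate equilibria. Quantitative versions, shared constraints and mixed equilibria are not treated here.
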